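# Two-state hidden Markov models can require exponentially large complex Born machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models, Born machines and locally purified states are tractable tensor-network models of discrete probability distributions. Glasser, Sweke, Pancotti, Eisert and Cirac determined which of the associated ranks can be bounded in terms of which others, except in three cases involving complex Born machines. They conjectured that no bound exists in these cases. We prove the conjecture, with an exponential separation: there are hidden Markov models with two hidden states and $N$ binary outputs whose exact representation as a complex Born machine requires rank $2^{\Omega(N)}$. This holds even if the Born machine may reorder the variables or use any binary tree. The distributions are also mixtures of three product distributions. The number of hidden states, the number of mixture components and the linear order of the exponent are all optimal. We also obtain $d\times d$ matrices of non-negative rank three whose complex Hadamard square-root rank is $\Omega(d^{1/8})$.

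## 1 Introduction

A tensor network that models a probability distribution must have non-negative entries. There are three common ways to guarantee this:

- **Non-negative matrix product states (MPS)** use non-negative tensors, and include hidden Markov models (HMM).
- **Born machines (BM)** take the squared modulus of a real or complex MPS.
- **Locally purified states (LPS)** are marginals of Born machines with an auxiliary variable at every site.

Glasser et al. [1] compared these models by asking, for each ordered pair, whether the rank of the first is bounded by a function of the rank of the second. Their classification [1, Proposition 3] leaves three entries as conjectures. All three would follow if the complex Born-rank were unbounded on HMM with a fixed number of states. The separation they prove in this direction is a $7\times7$ matrix of non-negative rank $3$ and complex Born-rank at least $4$.

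Much more is known for real Born machines. Building on the prime matrices of Fawzi et al. [2], ref. [1] gives an exponential lower bound. Loconte, Mengel and Vergari [3] and Wang and Van den Broeck [4] extended this separation to real squared circuits on arbitrary trees. These arguments use the fact that a real amplitude is determined up to sign, whereas a complex amplitude has a free phase in every entry. For matrices, the resulting problem was studied by Goucha and Gouveia [5] under the name *phaseless rank*. The lower bounds that come from ordinary rank, positive semidefinite rank or diagonal dominance of the given moduli all remain bounded when the non-negative rank is bounded.

Our main result is an exponential lower bound that holds for every choice of phases. It completes the classification of ref. [1], and it applies to all binary tree tensor networks. We also raise two of the lower bounds of ref. [1] for real Born machines to their largest possible value.

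Section 2 fixes the models and their ranks, and Section 3 relates them to HMM and squared circuits. Section 4 states the results and outlines the method. Complete proofs are given in the supplementary material.

## 2 Tensor-network models and their ranks

Let $T$ be a non-zero, non-negative tensor indexed by variables $X_1,\dots,X_N$. Normalization changes none of the ranks below, so we identify $T$ with the distribution proportional to it. The first three definitions follow ref. [1].

1. **Matrix product state.** For $\mathbb F\in\{\mathbb R_{\ge0},\mathbb R,\mathbb C\}$, the $\text{TT-rank}_{\mathbb F}$ of a tensor is the least $r$ for which its entries can be written as $A_{1,X_1}A_{2,X_2}\cdots A_{N,X_N}$. The factors have entries in $\mathbb F$ and sizes $1\times r,\ r\times r,\dots,\ r\times1$.

2. **Born machine.** For $\mathbb F\in\{\mathbb R,\mathbb C\}$, the $\text{Born-rank}_{\mathbb F}$ of $T$ is the least $\text{TT-rank}_{\mathbb F}$ of a tensor $\psi$ with $|\psi|^2=T$ entrywise.

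3. **Locally purified state.** The $\text{puri-rank}_{\mathbb F}$ of $T$ is the least $\text{TT-rank}_{\mathbb F}$ of a tensor $\psi$, with a pair of indices $(X_j,\beta_j)$ at site $j$, such that $T_X=\sum_\beta|\psi_{X,\beta}|^2$.

4. **Tree Born machine.** Consider a tree whose inner vertices have degree three and whose leaves are the variables. Each edge splits the variables into two sets, and so reshapes $\psi$ into a matrix, called a *flattening*. The $\text{tree-Born-rank}_{\mathbb C}$ of $T$ is the least $r$ such that, for some tree and some complex $\psi$ with $|\psi|^2=T$, all these flattenings have rank at most $r$.

Over $\mathbb R$ or $\mathbb C$, the TT-rank is the largest rank of a flattening across a cut of the chain [6]. For binary variables this gives
$$
\text{tree-Born-rank}_{\mathbb C}\le\text{Born-rank}_{\mathbb C}\le\text{Born-rank}_{\mathbb R}\le2^{\lfloor N/2\rfloor}. \tag{1}
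$$
We also use the following inequalities from [1, Proposition 1]:
$$
\text{puri-rank}_{\mathbb C}\le\text{puri-rank}_{\mathbb R}\le\text{TT-rank}_{\mathbb R_{\ge0}}. \tag{2}
$$
For a matrix, $\text{TT-rank}_{\mathbb R_{\ge0}}$ is the non-negative rank and $\text{Born-rank}_{\mathbb C}$ is the complex Hadamard square-root rank.

## 3 Relationship to hidden Markov models and squared circuits

### 3.1 Two-block mixtures are two-state hidden Markov models

Divide the chain into an initial block $U$ and a final block $V$. A *two-block mixture* is a tensor
$$
T(U,V)=w_1\,p(U)+w_2+w_3\,p'(V), \tag{3}
$$
where $w_1,w_2,w_3>0$ and $p,p'$ are products of positive functions of single variables. It is a mixture of three product distributions.

It is also an HMM with hidden states $0$ and $1$ and, as in ref. [1], site-dependent parameters. In state $0$ a site emits a uniform symbol. In state $1$ it emits according to its normalized factor in $p$ or $p'$. The hidden state is constant on each block. The pair of block states is $(1,0)$, $(0,0)$ or $(0,1)$, with probabilities proportional to the total masses of the three terms in (3).

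A two-block mixture therefore has $\text{TT-rank}_{\mathbb R_{\ge0}}\le2$. By (2), both of its puri-ranks are at most $2$.

### 3.2 Squared structured circuits are tree Born machines

The squared circuits of refs. [3, 4] represent $T=|\psi|^2$, where $\psi$ is computed by a smooth, structured-decomposable circuit. Such a circuit respects a binary tree on the variables. If the variables outside a subtree are fixed, its output is a linear combination of the units whose scope is that subtree. The number of units thus bounds the rank of each flattening. Lower bounds on $\text{tree-Born-rank}_{\mathbb C}$ consequently apply to these circuits, with complex parameters allowed.

## 4 Expressive power of complex Born machines

We begin with Born machines that use the same order of variables as the HMM.

**Proposition 1.** *For every $N\ge48$ there is a two-block mixture over $N$ binary variables with*
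$$
\text{TT-rank}_{\mathbb R_{\ge0}}=\text{puri-rank}_{\mathbb R}=\text{puri-rank}_{\mathbb C}=2,
\qquad
\text{Born-rank}_{\mathbb C}>2^{\lfloor N/16\rfloor-3}.
$$

This proves the three conjectured entries of [1, Proposition 3]. The completed classification is shown in Table 1.

**Table 1.** Bounds on the row rank in terms of the column rank $x$. "No" means that no bound exists, even for binary variables. The bold entries follow from Proposition 1, and the others are from ref. [1].

| | $\text{TT}_{\mathbb R}$ | $\text{TT}_{\mathbb R_{\ge0}}$ | $\text{Born}_{\mathbb R}$ | $\text{Born}_{\mathbb C}$ | $\text{puri}_{\mathbb R}$ | $\text{puri}_{\mathbb C}$ |
|---|---|---|---|---|---|---|
| $\text{TT}_{\mathbb R}$ | $=$ | $\le x$ | $\le x^2$ | $\le x^2$ | $\le x^2$ | $\le x^2$ |
| $\text{TT}_{\mathbb R_{\ge0}}$ | No | $=$ | No | No | No | No |
| $\text{Born}_{\mathbb R}$ | No | No | $=$ | No | No | No |
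| $\text{Born}_{\mathbb C}$ | No | **No** | $\le x$ | $=$ | **No** | **No** |
| $\text{puri}_{\mathbb R}$ | No | $\le x$ | $\le x$ | $\le2x$ | $=$ | $\le2x$ |
| $\text{puri}_{\mathbb C}$ | No | $\le x$ | $\le x$ | $\le x$ | $\le x$ | $=$ |

The next result shows that choosing a better order or tree cannot in general remove the exponential cost.

**Proposition 2.** *For all sufficiently large $N$ there is a two-block mixture over $N$ binary variables with $\text{tree-Born-rank}_{\mathbb C}>2^{N/300}$.*

Ref. [1] proposed proving the conjecture through matrices of constant non-negative rank and unbounded complex square-root rank. Such matrices exist, and the growth is polynomial in their size.

**Proposition 3.** *For every integer $r\ge1$ there is a positive $d\times d$ matrix, with $d=(8r)^8$, that has non-negative rank at most $3$ and $\text{Born-rank}_{\mathbb C}>r$.*

Our constructions use algebraically independent weights, but the separations do not depend on this choice.

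**Proposition 4.** *Each lower bound in Propositions 1–3 holds on a neighborhood of the tensor constructed. In particular, the bounds of Propositions 1 and 2 hold on non-empty open sets of two-state HMM, which include models whose parameters are all positive and rational.*

These results are optimal in three respects. By (1), the exponent cannot grow faster than linearly in $N$. A tensor with $\text{TT-rank}_{\mathbb R_{\ge0}}$ or puri-rank equal to $1$ is a product and has Born-rank $1$, so two hidden states are necessary. Finally, for non-negative product tensors $P_1,P_2$,
$$
P_1+P_2=\big|\sqrt{P_1}+i\sqrt{P_2}\big|^2 \tag{4}
$$
has complex Born-rank at most $2$. Three mixture components, and non-negative rank three for matrices, are therefore necessary.

For real Born machines, two components already force the maximal rank. On $2N$ binary variables, Propositions 5 and 7 of ref. [1] give real Born-rank $\Omega(2^N/N)$ when $\text{TT-rank}_{\mathbb R_{\ge0}}=2$, and at least $N$ when $\text{Born-rank}_{\mathbb C}=2$. A variant of the field-extension argument of ref. [2] sharpens both.

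**Proposition 5.** *For every $N\ge1$ there is a tensor over $2N$ binary variables with $\text{TT-rank}_{\mathbb R_{\ge0}}=\text{Born-rank}_{\mathbb C}=2$ and $\text{Born-rank}_{\mathbb R}=2^N$, in every order of the variables.*

We now outline the proof of Propositions 1–3. All three reduce to the tensor
$$
T(a,b,x,y)=w_1\tau^{a-b}+w_2+w_3\tau^{\Delta(x-y)}, \tag{5}
$$
where the indices are integers and $\tau$ is large. Suppose that $T=|\psi|^2$ with $\psi$ of low rank. We differentiate $\psi$ with respect to the three weights and obtain three rescaled derivatives $s_1,s_2,s_3$ of its phase. Their differences have low rank, and each $s_j$ is small where the $j$-th term of (5) is large.

For $x>y$ the third term dominates, so $s_1-s_3$ and $s_2-s_3$ are low-rank approximations of $s_1$ and $s_2$. A volume argument carries this information to a slice $x=y$. On that slice we subtract a low-rank correction from a derivative of $\psi$. The result is a large matrix of low rank whose determinant has a single dominant term, which is a contradiction.

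The use of logarithmic derivatives to obstruct a factorization is inspired by the irreducibility criteria of Ruppert [7] and Gao [8]. Puiseux series, which we use to make $\tau$ infinitely large, were applied to non-negative rank by Shitov [9]. The volume argument adapts the maximal-determinant construction of barycentric spanners [10].

## 5 Conclusion

Complex Born machines cannot efficiently represent all two-state HMM, whichever tree they use. This settles the remaining cases of the rank comparison of ref. [1]. It also shows that the auxiliary indices of an LPS can reduce the rank from exponential to two.

Our results concern exact representation. The parameters depend on $N$, and we have not bounded the required size of $\tau$ or the radius of the neighborhoods in Proposition 4. In particular, we claim no lower bound at a fixed approximation error. We also leave open the best constants in the exponents, and whether a similar bound holds for mixtures of a fixed number of complex Born machines.

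---

# Supplementary material

## S1 Puiseux series and derivations

Let $\mathbb K$ be the field of formal series $\sum_{l\le l_0}c_l\,t^{l/q}$, where $l$ runs over integers, $c_l\in\mathbb R$, and the positive integer $q$ depends on the series. We order $\mathbb K$ by the sign of the leading coefficient, so that $t$ exceeds every real number. Conjugation and real and imaginary parts are defined on $\mathbb K[i]$ as usual.

For $f\in\mathbb K[i]$, let $\deg f$ be the largest exponent occurring in $f$, with $\deg0=-\infty$. Then
$$
\deg(fg)=\deg f+\deg g,\qquad \deg(f+g)\le\max(\deg f,\deg g),\qquad\deg\bar f=\deg f.
$$
For $f,g\in\mathbb K$ we have $\deg(f+ig)=\max(\deg f,\deg g)$. The degree of a sum of positive elements is the largest of their degrees.

We use three standard facts.

- The field $\mathbb K$ is real closed [11, Chapter 2].
- By the Tarski–Seidenberg theorem, a subset of $\mathbb R$ defined by a first-order formula of ordered fields with real coefficients is a finite union of points and intervals. A sentence of this kind holds in $\mathbb R$ if and only if it holds in any given real closed extension of $\mathbb R$ [11, Chapter 2].
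- In characteristic zero, a derivation of a field extends to every extension field [12, Chapter VIII, §5]. A derivation is an additive map $\theta$ with $\theta(fg)=f\,\theta g+g\,\theta f$.

From now on, fix positive reals $w_1,w_2,w_3$ that are algebraically independent over $\mathbb Q$. Extend the derivation $w_j\,\partial/\partial w_j$ of $\mathbb Q(w_1,w_2,w_3)$ to $\mathbb R$. Applying it to the real and imaginary parts of every coefficient gives a derivation $\theta_j$ of $\mathbb K[i]$ with
$$
\theta_jw_l=\delta_{jl}w_j,\qquad\theta_jt=0,\qquad\theta_j\bar f=\overline{\theta_jf},\qquad\deg\theta_jf\le\deg f. \tag{S1}
$$

Our first lemma says that in a long, low-dimensional sequence of vectors, most vectors are close to a combination of later ones with controlled coefficients.

**Lemma 1.** *Let $L$ be a finite set of integers and let $\Delta\ge0$. Suppose that the vectors $v_x\in\mathbb K^m$, $x\in L$, span a space of dimension at most $R$, and that all their entries have degree at most $\Delta$. Then for all but at most $4R\Delta$ elements $z\in L$ one can write*
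$$
v_z=\sum_{x\in L,\ x>z}\lambda_xv_x+\varepsilon,
$$
*where every $\lambda_x\in\mathbb K$ and every entry of $\varepsilon\in\mathbb K^m$ has degree less than $1/4$.*

*Proof.* For $J\subseteq L$, consider the $m\times m$ matrices whose columns are chosen from the standard unit vectors and the $v_x$ with $x\in J$. Let $\operatorname{vol}(J)$ be the largest degree of their determinants. This function is monotone in $J$, and $\operatorname{vol}(\emptyset)=0$. A non-singular matrix uses at most $R$ of the $v_x$, so $\operatorname{vol}(L)\le R\Delta$.

The increments
$$
\delta_z=\operatorname{vol}(\{x\in L:x\ge z\})-\operatorname{vol}(\{x\in L:x>z\})
$$
are non-negative and sum to at most $R\Delta$. Hence at most $4R\Delta$ of them are $1/4$ or larger.

For any other $z$, take a matrix attaining $\operatorname{vol}(\{x\in L:x>z\})$. Its columns form a basis of $\mathbb K^m$. By Cramer's rule, each coordinate of $v_z$ in this basis has degree at most $\delta_z<1/4$. Collecting the unit-vector terms into $\varepsilon$ gives the claim. ∎

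## S2 Proofs on the expressive power of Born machines

### S2.1 A lower bound for four indices

Let $S,L$ be finite sets of integers, and let $\Phi(a,b,x,y)$ be an array indexed by $S\times S\times L\times L$. Define its *split rank* as the largest rank among the following matrices:

1. for each fixed $y$, the matrix with rows $a$ and columns $(b,x)$;
2. for each fixed $b$, the matrix with rows $x$ and columns $(a,y)$.

Like matrix rank, split rank is subadditive, submultiplicative under entrywise products, and invariant under conjugation. An entrywise derivation at most doubles it, because $\theta(AB)=(\theta A)B+A(\theta B)$ for a matrix product $AB$.

Propositions 1–3 all follow from the next lemma.

**Lemma 2.** *Let $r,\Delta$ be positive integers, and suppose that*
$$
\max S-\min S\le\Delta,\qquad|S|>20r^3,\qquad|L|\ge64r^2\Delta.
$$
*Then, for all sufficiently large real $\tau$, every complex array $\psi$ on $S\times S\times L\times L$ with*
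$$
|\psi(a,b,x,y)|^2=w_1\tau^{a-b}+w_2+w_3\tau^{\Delta(x-y)}
$$
*has split rank greater than $r$.*

*Proof.* Products and quotients of arrays are entrywise throughout.

**Step 1: passing to Puiseux series.** Consider the set of $\tau>0$ for which a solution $\psi$ of split rank at most $r$ exists. It is first-order definable, since the rank conditions say that certain minors vanish. If the lemma fails, this set is unbounded and therefore contains a ray $(\tau_0,\infty)$.

The sentence asserting a solution for every $\tau>\tau_0$ then also holds in $\mathbb K$. Taking $\tau=t$, we obtain an array $\psi$ over $\mathbb K[i]$, of split rank at most $r$, with
$$
\psi\bar\psi=T=m_1+m_2+m_3,\qquad m_1=w_1t^{a-b},\quad m_2=w_2,\quad m_3=w_3t^{\Delta(x-y)}.
$$
Every entry of $\psi$ is non-zero, and $\deg\psi=\frac12\deg T$.

**Step 2: derivatives of the phase.** Put $D_j=(\theta_j\psi)/m_j$. Since $1/m_j$ has split rank one, $D_j$ has split rank at most $2r$. Applying $\theta_j$ to $\psi\bar\psi=T$ gives $2\operatorname{Re}(\bar\psi D_j)=1$. We can therefore write
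$$
D_j=\psi\left(\frac1{2T}+is_j\right), \tag{S2}
$$
where $s_j$ has entries in $\mathbb K$. By (S1), $\deg s_j\le\deg(D_j/\psi)\le-\deg m_j$. Explicitly,
$$
\deg s_1\le b-a,\qquad\deg s_2\le0,\qquad\deg s_3\le\Delta(y-x). \tag{S3}
$$

Equation (S2) and $\psi\bar\psi=T$ give the identity
$$
h_{jl}:=s_j-s_l=2\operatorname{Im}\big(D_j\overline{D_l}\big).
$$
Thus each $h_{jl}$ has split rank at most $2(2r)^2=8r^2$. From (S3) and $|a-b|\le\Delta$, we have $\deg h_{12}\le\Delta$ everywhere, and
$$
\deg h_{13}\le b-a,\qquad\deg h_{23}\le0\qquad\text{whenever }x>y. \tag{S4}
$$

**Step 3: choosing a slice.** Fix $b\in S$. The vectors $v_x=(h_{12}(a,b,x,y))_{a,y}$ span a space of dimension at most $8r^2$. Lemma 1 applies to them with at most $32r^2\Delta\le|L|/2$ exceptional values of $z$.

By averaging over $b$, some $z\in L$ is non-exceptional for all $b$ in a set $S'\subseteq S$ with $|S'|\ge|S|/2>10r^3$. Reading off the coordinates with $y=z$, we obtain, for $a,b\in S'$,
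$$
h_{12}(a,b,z,z)=\sum_{x>z}\lambda_{b,x}\,h_{12}(a,b,x,z)+\varepsilon(a,b). \tag{S5}
$$
All $\lambda_{b,x}$ and $\varepsilon(a,b)$ lie in $\mathbb K$ and have degree less than $1/4$.

**Step 4: a matrix of low rank.** Define two matrices on $S'\times S'$ by
$$
G(a,b)=\sum_{x>z}\lambda_{b,x}\,h_{13}(a,b,x,z),
$$
$$
F(a,b)=D_1(a,b,z,z)-i\,G(a,b)\,\psi(a,b,z,z).
$$
Every column of $G$ is a linear combination of the vectors $h_{13}(\cdot,b,x,z)$. As $b$ and $x$ vary, these vectors span a space of dimension at most $8r^2$. Hence $\operatorname{rank}G\le8r^2$, and
$$
\operatorname{rank}F\le2r+8r^3\le10r^3<|S'|. \tag{S6}
$$

**Step 5: the degrees of its entries.** By (S2), on the slice $x=y=z$ we have
$$
F=\psi\left(\frac1{2T}+iu\right),\qquad u(a,b)=s_1(a,b,z,z)-G(a,b)\in\mathbb K.
$$
Equations (S3) and (S4) give $\deg u<\frac14+b-a$.

For a second bound, substitute $s_1=s_2+h_{12}$ and $h_{13}=h_{12}+h_{23}$ into the definition of $u$, and apply (S5). This yields
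$$
u(a,b)=s_2(a,b,z,z)+\varepsilon(a,b)-\sum_{x>z}\lambda_{b,x}\,h_{23}(a,b,x,z),
$$
so (S3) and (S4) also give $\deg u<\frac14$. Writing $c_+=\max(c,0)$, the two bounds combine to $\deg u<\frac14-(a-b)_+$.

On the slice, $\deg T=(a-b)_+$. Therefore
$$
\deg F(a,b)=\tfrac12(a-b)_++\max\big(-(a-b)_+,\ \deg u(a,b)\big),
$$
and consequently
$$
\deg F(a,a)\ge0,\qquad\deg F(a,b)<\tfrac14-\tfrac12(a-b)_+. \tag{S7}
$$

**Step 6: its determinant.** Let $\pi$ be a permutation of $S'$ whose set $J$ of non-fixed points is non-empty. The non-zero integers $a-\pi(a)$, $a\in J$, sum to zero, so
$$
\sum_{a\in J}(a-\pi(a))_+=\frac12\sum_{a\in J}|a-\pi(a)|\ge\frac{|J|}2.
$$
By (S7),
$$
\sum_{a\in J}\deg F(a,\pi(a))<\frac{|J|}4-\frac{|J|}4=0\le\sum_{a\in J}\deg F(a,a).
$$
The diagonal term of $\det F$ thus has strictly larger degree than every other term. It follows that $\det F\ne0$, which contradicts (S6). ∎

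### S2.2 Chains and matrices

*Proof of Proposition 1.* Let $n=\lfloor N/16\rfloor\ge3$, and set
$$
r=2^{n-3},\qquad\Delta=2^{3n},\qquad S=\{0,\dots,2^{3n}-1\},\qquad L=\{0,\dots,2^{5n}-1\}.
$$
Then $|S|=512r^3$ and $|L|=64r^2\Delta$. Choose $\tau$ large enough for Lemma 2.

Encode $a,b,y,x$ in binary, in this order, using $3n,3n,5n,5n$ variables. Append $N-16n$ further variables, on which the tensor will not depend, and define $T$ by (5). The exponents are linear in the bits. Hence $T$ is a two-block mixture, with $U$ consisting of the bits of $a$ and $b$.

Suppose that $T=|\psi|^2$ with $\text{TT-rank}_{\mathbb C}(\psi)\le r$, and fix the appended variables. The matrices of the first kind in the definition of split rank are submatrices of the flattening across the cut after $a$. Those of the second kind are, up to transposition, submatrices of the flattening across the cut before $x$. So $\psi$ has split rank at most $r$, contrary to Lemma 2.

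The other three ranks are at most $2$ by Section 3.1. None equals $1$, since $T$ would then be a product and have Born-rank $1$. ∎

*Proof of Proposition 3.* Let $S$ and $L$ be integer intervals of sizes $(8r)^3$ and $(8r)^5$, and let $\Delta=(8r)^3$. Choose $\tau$ large enough for Lemma 2. Regard (5) as a matrix with rows $(a,y)$ and columns $(b,x)$. It has size $(8r)^8\times(8r)^8$ and is a sum of three positive rank-one matrices. A complex square root of rank at most $r$ would have split rank at most $r$, which Lemma 2 excludes. ∎

### S2.3 Arbitrary trees

To handle every tree, we replace the binary encoding by a linear equation that has many possible partial sums across every balanced partition. Linear forms that are hard in every variable order have also been studied for decision diagrams [13]. The following counting argument gives the version we need.

**Lemma 3.** *Let $n\ge6$ and $k=\lfloor n/6\rfloor$. There are integers $\alpha_1,\dots,\alpha_n\in[1,3^{k+7}]$ and $c$ with the following property. For every partition $\{1,\dots,n\}=A\sqcup B$ with $|A|,|B|\ge n/3$, the set*
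$$
S_{A,B}=\Big\{\sum_{j\in A}\alpha_jX_j\ :\ X\in\{0,1\}^n,\ \sum_{j=1}^n\alpha_jX_j=c\Big\}
$$
*has at least $(4/3)^k/(3^8n)$ elements.*

*Proof.* Put $Q=3^{k+7}$, and choose the $\alpha_j$ independently and uniformly from $\{1,\dots,Q\}$. Call a set $J$ of indices *dissociated* if the $2^{|J|}$ subset sums of $(\alpha_j)_{j\in J}$ are distinct.

Suppose that a set $A$ with $|A|\ge n/3$ has no dissociated subset of size $k$, and let $J$ be a maximal dissociated subset of $A$. Then $|J|<k$. By maximality, every $\alpha_l$ with $l\in A\setminus J$ is a combination of $(\alpha_j)_{j\in J}$ with coefficients in $\{0,\pm1\}$.

For fixed $J\subseteq A$ there are at most $3^k$ such combinations, and $|A\setminus J|\ge n/6$. This event therefore has probability at most $(3^k/Q)^{n/6}=3^{-7n/6}$. There are at most $3^n$ pairs $J\subseteq A$. We can thus fix weights for which every set of size at least $n/3$ contains a dissociated subset of size $k$.

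Choose $c$ so that $\sum_j\alpha_jX_j=c$ has at least $2^n/(nQ+1)$ solutions, and consider a partition as in the statement. Since $A$ contains a dissociated subset of size $k$, any given partial sum over $A$ is attained by at most $2^{|A|-k}$ assignments to $A$. The same holds for $B$. Each element of $S_{A,B}$ therefore accounts for at most $2^{n-2k}$ solutions, and
$$
|S_{A,B}|\ge\frac{4^k}{nQ+1}\ge\frac{(4/3)^k}{3^8n}.\qquad∎
$$

*Proof of Proposition 2.* Let $U$ consist of the first $n=\lfloor N/6\rfloor$ variables and $V$ of the remaining $n'\ge5n$. Put $k=\lfloor n/6\rfloor=\lfloor N/36\rfloor$, so that $\lfloor n'/6\rfloor\ge5k$. Take $(\alpha,c)$ and $(\alpha',c')$ from Lemma 3 for $n$ and $n'$ respectively. Set $\Delta=n3^{k+7}$ and $r=\lfloor2^{N/300}\rfloor$, and define the two-block mixture
$$
T(U,V)=w_1\tau^{\alpha\cdot U-c}+w_2+w_3\tau^{\Delta(\alpha'\cdot V-c')}.
$$

Fix a tree. For any $m\ge2$ marked leaves, some edge has at least $m/3$ of them on each side. Otherwise we could orient every edge towards a side with more than $2m/3$ marked leaves. A sink of this orientation would be an inner vertex whose three branches each contain fewer than $m/3$ marked leaves, which is impossible.

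Choose such an edge $e$ for $U$, and such an edge $e'$ for $V$. Let $C$ be the set of leaves on the side of $e$ away from $e'$, and $C'$ the set on the side of $e'$ away from $e$. If $e=e'$, take its two sides. In both cases $C\cap C'=\emptyset$. Put
$$
A=U\cap C,\qquad B=U\setminus C,\qquad A'=V\cap C',\qquad B'=V\setminus C'.
$$
Let $S=S_{A,B}$ and $L=S_{A',B'}$ be the sets of Lemma 3 for $(\alpha,c)$ and $(\alpha',c')$. Then $S\subseteq[0,\Delta]$. Using $(4/3)^4>3$, we also have
$$
|S|\ge\frac{(4/3)^k}{3^8N},\qquad\frac{|L|}{\Delta}\ge\frac{(4/3)^{5k}}{3^{k+15}N^2}\ge\frac{(4/3)^k}{3^{15}N^2}.
$$
Now $r^3\le2^{N/100}$, while $\frac1{36}\log_2\frac43>0.011$. The hypotheses of Lemma 2 therefore hold once $N$ exceeds an absolute constant.

For each $a\in S$, choose an assignment to $A$ with weighted sum $a$. For each $b\in S$, choose an assignment to $B$ with weighted sum $c-b$. Likewise, for $x,y\in L$, choose assignments to $A'$ and $B'$ with weighted sums $x$ and $c'-y$. On these assignments $T$ is exactly the tensor (5).

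The edge $e$ separates $A$ from $B\cup A'$, and the edge $e'$ separates $A'$ from $A\cup B'$. If $|\psi|^2=T$ and the flattenings of $\psi$ across both edges have rank at most $r$, then the restriction of $\psi$ to the chosen assignments has split rank at most $r$. Lemma 2 excludes this for all sufficiently large $\tau$.

The tensor $T$ was defined independently of the tree, and there are finitely many trees for each $N$. A single $\tau$ therefore works for all of them. For this $\tau$, $\text{tree-Born-rank}_{\mathbb C}(T)\ge r+1>2^{N/300}$. ∎

### S2.4 Perturbations and real Born machines

*Proof of Proposition 4.* It suffices to show that the conditions $\text{Born-rank}_{\mathbb C}\le r$ and $\text{tree-Born-rank}_{\mathbb C}\le r$ are closed. Let $T_m\to T$, and let $\psi_m$ witness one of these conditions for $T_m$. The $\psi_m$ are bounded, because $|\psi_m|^2=T_m$. After passing to a subsequence, they use the same chain or tree and converge to some $\psi$. Then $|\psi|^2=T$, and the rank bounds on the flattenings pass to the limit.

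The last assertion follows because the distribution of an HMM depends continuously on its parameters, and positive rational parameters are dense. ∎

*Proof of Proposition 5.* Let $\gamma>0$ be transcendental, and put
$$
T(X)=1+\gamma^{\ell(X)},\qquad\ell(X)=1+\sum_{j=1}^{2N}2^{j-1}X_j.
$$
This is a sum of two positive product tensors. In every order of the variables, $\text{TT-rank}_{\mathbb R_{\ge0}}\le2$, and $\text{Born-rank}_{\mathbb C}\le2$ by (4).

The entries of $T$ are the numbers $1+\gamma^\ell$, $1\le\ell\le4^N$, each occurring once. No product of a non-empty set of them is a square in $\mathbb Q(\gamma)$. Indeed, if $\ell$ is the largest exponent in the set, then $e^{i\pi/\ell}$ is a simple root of the product, viewed as a polynomial in $\gamma$. By Kummer theory [12, Chapter VI, §8], the square roots of the entries generate an extension of $\mathbb Q(\gamma)$ of degree $2^{4^N}$. Equivalently, the numbers
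$$
\prod_{\ell\in E}\sqrt{1+\gamma^\ell},\qquad E\subseteq\{1,\dots,4^N\},
$$
are linearly independent over $\mathbb Q(\gamma)$.

Let $\psi$ be any real tensor with $\psi^2=T$, and flatten it across any partition into two sets of $N$ variables. The determinant is a signed sum of the products above, and distinct permutations give distinct sets $E$. It is therefore non-zero. Together with (1), this gives $\text{Born-rank}_{\mathbb R}=2^N$ in every order. In particular $T$ is not a product, so the other two ranks equal $2$. ∎
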